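# The Minimax Cost of Routing Under Bounded Objective Conflict

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Xiong and Zhang measure the disagreement among $K$ basis policies in multi-objective reinforcement learning by an *objective conflict coefficient* $\Gamma$. Given Bellman-complete value classes and coverage conditions, they prove a regret bound whose leading term grows as $\sqrt{(1+\Gamma)T}$. We determine what $\Gamma$ guarantees to a learner that is given the basis policies but no value class. The setting has unrestricted finite state and action spaces, returns in $[0,1]$, and independent preferences from a known distribution. For every horizon $H$, every $T$, every $\Gamma>0$ and every $K\ge6$, we characterize the minimax regret within a factor $O(\sqrt{\log K})$. When $\Gamma\ge1$ and $(1+\Gamma)^H\le T\le K$, the rate is $((1+\Gamma)T)^{H/(H+1)}$ for deterministic bases and $(1+\Gamma)^{H/(2H+1)}T^{2H/(2H+1)}$ for randomized bases. The $\sqrt{KT}$ lower bound of Zhang et al., which uses $\Gamma=K-1$, already holds at $\Gamma=K^{1/H}-1$. We characterize the error after free exploration to the same precision.

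## 1 Introduction

Suppose that $K$ policies visit similar state-action pairs, and that for each preference one of them is optimal. How much does their similarity help in learning which policy to use? This is the routing step of ensemble methods for multi-objective reinforcement learning (MORL).

Zhang, Xiong and Zhang [1] quantify similarity by $\Gamma$, the largest $\chi^2$-divergence of a basis occupancy from the average occupancy. For an optimistic algorithm with Bellman-complete value classes $\mathcal F$, and under a condition on its exploration schedule, they prove regret

$$
O\Big(H\sqrt{C_{\rm cov}(1+\Gamma)\beta T}+HC_{\rm cov}K\beta\Big),\qquad \beta=O\big(\log (K|\mathcal F|T/\delta)\big), \tag{1}
$$

where $C_{\rm cov}$ is the coverability coefficient. Their lower bound uses disjoint occupancies, where $1+\Gamma=K$, so it does not distinguish the effect of $\Gamma$ from that of $K$. They note that (1) does not directly cover their routed ensemble algorithm, and they ask about the sample complexity of learning ensembles.

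We determine how far such a guarantee can be extended beyond value-based learning. The learner is handed a valid basis and only has to learn how to route, although it may use any policy. Our contributions are as follows.

- **A lower bound for every learner.** Without a value class, (1) fails even when $H=2$, $\Gamma=1$ and $C_{\rm cov}\le2$. Even at $\Gamma=1/H$, the regret can be $\Omega(T/\log T)$ for $T$ as large as $e^H$.
- **A matching algorithm.** For independent preferences from a known distribution, the upper and lower bounds differ by $O(\sqrt{\log K})$. The constants do not depend on $H$, $\Gamma$, $K$ or $T$.
- **The exact exponents.** The rate is governed by an integer $L$. It equals $H$ for deterministic bases. For randomized bases it equals $2H$, or $2H-1$ if exploration is free.

Section 2 sets up the problem, and Section 3 gives the results and the algorithm. Section 4 discusses related work, and Section 5 concludes. Appendix A contains the proofs.

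## 2 Preliminaries

A multi-objective Markov decision process (MOMDP) has steps $h=1,\dots,H$, finitely many states, a finite set of actions at each state, and an initial distribution $\rho$. Each step yields a random reward vector whose law depends on $(h,s_h,a_h)$. Let $\mathbf G$ be the sum of these vectors. For every preference $w\in\Omega$, the scalarized rewards are nonnegative and $\langle w,\mathbf G\rangle\le1$.

Write $\mathcal J(\pi;w)=\mathbb E^\pi\langle w,\mathbf G\rangle$, and let $\mathcal J^\star(w)$ be its maximum over all policies. Let $d_h^\pi(s,a)$ be the occupancy of $\pi$ at step $h$. Coverability [2], taken over all policies, is $C_{\rm cov}=\max_h\sum_{s,a}\sup_\pi d_h^\pi(s,a)$.

A *basis* is a list of Markov policies $\pi_1,\dots,\pi_{K_0}$, with repetitions allowed. Write $d_h^k$ for their occupancies and $\bar d_h=K_0^{-1}\sum_kd_h^k$. We use the basis condition and the conflict coefficient of [1].

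**Assumption 1.** The basis has $K_0\le K$ members. For each $w\in\Omega$, the occupancy of some optimal policy is a convex combination of the basis occupancies. Moreover,

$$\max_{h,k}\chi^2(d_h^k\,\|\,\bar d_h)\le\Gamma .$$

By linearity, some basis policy is optimal for each $w$.

The learner knows the state and action sets, the basis, the parameters $H,K,\Gamma,T$, and a distribution $\mathcal P$ on $\Omega$. It does not know the transitions or the reward laws. In episode $t$ it sees an independent $w_t\sim\mathcal P$, acts by any randomized history-dependent rule, and observes the states and reward vectors. We consider two criteria:

$$
\mathsf{Reg}(T)=\mathbb E\sum_{t=1}^T\big(\mathcal J^\star(w_t)-\langle w_t,\mathbf G_t\rangle\big),\qquad
\mathsf{Err}(T)=\mathbb E\big[\mathcal J^\star(w_{T+1})-\langle w_{T+1},\mathbf G_{T+1}\rangle\big].
$$

The second treats the first $T$ episodes as free exploration. We write $\mathsf{Reg}^\star$ and $\mathsf{Err}^\star$ for the minimax values over all instances satisfying Assumption 1. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

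## 3 Our Approach

### 3.1 Examples and motivation

Two informal examples explain the rates. Appendix A.2 makes them precise.

**Example 1 (Overlapping occupancies without transfer).** Let the basis consist of all $2^H$ binary action sequences, one of which is a secret key. Each state carries a hidden sign, initially $+1$. The correct action keeps the sign, and a wrong action randomizes it. The mean final reward increases with the final sign.

Every occupancy is within a constant factor of $\bar d_h$ from above, so $\Gamma=O(1)$. Now represent each sign by a large, unknown set of states. The learner almost never sees a state twice, and all wrong sequences produce the same reward law. It therefore faces a bandit with $2^H$ arms.

**Example 2 (Conflict on a rare branch).** Enter this lock only with probability $\xi$, and use $A$ actions per step. The conflict is about $\xi A$, so a budget $\Gamma\ge1$ allows $A\approx\Gamma/\xi$. Finding the key gains about $\xi$ per episode and takes $(\Gamma/\xi)^H/\xi$ episodes.

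A randomized basis can also contain a policy that reaches the lock states often, through an uninformative entrance, and then plays uniformly. After the first step, this lowers the conflict of the other policies to about $1+\xi^2A$. Those steps can then have $\Gamma/\xi^2$ actions.

### 3.2 Minimax characterization through the conflict coefficient

For an integer $L\ge H$, real $M\ge2$ and real $n>0$, define

$$
p_L(M)=\min\left\{1,\ \frac{(1+\Gamma)^{H/L}-1}{M^{1/L}-1}\right\},\qquad
\mathcal R_L(n)=\max_{2\le M\le K}\min\left\{p_L(M),\ \sqrt{\frac{M\,p_L(M)}{n}}\right\}.
$$

The expression inside the maximum is the per-episode cost of an $M$-armed bandit that is encountered with probability $p_L(M)$. Our main theorem says that, within a factor $O(\sqrt{\log K})$, routing is as hard as the worst of these bandits.

**Theorem 1.** *Let $H,T\ge1$, $K\ge6$ and $\Gamma>0$. In the setting of Section 2, define $V$ and $L$ by the following table.*

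| Case | Basis policies | $V$ | $L$ |
|---|---|---|---|
| (D) | deterministic | $\mathsf{Err}^\star(T)$ or $\mathsf{Reg}^\star(T)/T$ | $H$ |
| (F) | possibly randomized | $\mathsf{Err}^\star(T)$ | $2H-1$ |
| (C) | possibly randomized | $\mathsf{Reg}^\star(T)/T$ | $2H$ |

*Then, for a universal constant $c>0$,*

$$
c\,\mathcal R_L(T)\ \le\ V\ \le\ 17\,\mathcal R_L(T/\ln K)\ \le\ 17\sqrt{\ln K}\;\mathcal R_L(T).
$$

*In case (D), the lower bound holds on instances with $C_{\rm cov}\le1+\Gamma$.*

**Corollary 2 (Explicit rates).** *If $\Gamma\ge1$ and $\Lambda=(1+\Gamma)^H$, then*

$$
\mathcal R_L(T)\asymp\min\left\{1,\ \sqrt{\frac KT},\ \sqrt{\frac{\Lambda^{1/L}K^{1-1/L}}{T}},\ \Big(\frac\Lambda T\Big)^{1/(L+1)}\right\}.
$$

*The last term is the minimum when $\Lambda\le T\le K$. In particular, for deterministic bases, $\mathsf{Reg}^\star(T)$ is within a factor $O(\sqrt{\log K})$ of*

$$
\min\Big\{T,\ \sqrt{KT},\ \sqrt{(1+\Gamma)K^{1-1/H}\,T},\ \big((1+\Gamma)T\big)^{H/(H+1)}\Big\}.
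$$

**Corollary 3 (Small conflict).** *For both deterministic and randomized bases:*

1. *If $\Gamma\ge K^{1/H}-1$, then $\mathsf{Reg}^\star(T)\gtrsim\min\{T,\sqrt{KT}\}$.*
2. *If $\Gamma=1/H$ and $6\le K=T\le e^H$, then $\mathsf{Reg}^\star(T)\asymp T/\ln T$.*

The first rate is that of $K$ unrelated arms. For $K\le e^H$, a conflict of order $(\log K)/H$ therefore removes all worst-case benefit of sharing data between basis policies.

**Remark (Comparison with (1)).** Take a deterministic basis with $H=2$, $\Gamma=1$ and $T=K^3$. Every learner has regret $\Omega(K^{7/4})$ on some instance with $C_{\rm cov}\le2$. With $|\mathcal F|$ deleted, (1) would give $O(K^{3/2}\sqrt{\log K})$, including its burn-in term. So knowing the basis exactly cannot replace the value classes.

The off-policy estimator in [1] has mean squared error proportional to $(1+\Gamma)/T$, but it uses the true occupancy ratios. No estimator available to our learner can match it. Otherwise, taking medians over independent repetitions would give $\mathsf{Err}(T)\lesssim\sqrt{\log (KT)/T}$ in this example, whereas $\mathsf{Err}^\star(T)\gtrsim K^{1/4}/\sqrt T$.

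### 3.3 A near-optimal routing algorithm

Let $P_k$ be the law of the state-action trajectory $\tau$ under $\pi_k$. For a distribution $q$ on the basis with full support, let $P_q=\sum_kq_kP_k$. We choose a sampling law $B_q$ as follows.

In cases (D) and (C), take $B_q=P_q$. In case (F), let $\bar\pi_1$ be the uniform average of the basis policies at step 1, and set

$$
\zeta(s)=\sum_{k,a}q_k\frac{\pi_{k,1}(a|s)^2}{\bar\pi_1(a|s)},\qquad
c_k(\tau)=\frac{\pi_{k,1}(a_1|s_1)}{\bar\pi_1(a_1|s_1)\,\zeta(s_1)},\qquad
B_q=\sum_kq_kc_kP_k .
$$

To sample this law, observe $s_1$, draw $(k,a_1)$ with probability $q_k\pi_{k,1}(a_1|s_1)c_k$, and then follow $\pi_k$. In every case $P_k(\tau)/B_q(\tau)$ is computable, because the transition probabilities cancel.

**Algorithm 1** (parameter $M\ge2$). In episode $t$:

1. For each $w$, set $q_t(k|w)\propto\exp\big(-\frac1M\sum_{i<t}\hat\ell_i(k,w)\big)$. Set $q_t=\mathbb E_{w\sim\mathcal P}\,q_t(\cdot|w)$.
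2. In cases (D) and (C), run $\pi_k$ with $k\sim q_t(\cdot|w_t)$. In case (F), sample from $B_{q_t}$. Given the earlier episodes, the trajectory $\tau_t$ has law $B_{q_t}$ in every case.
3. For all $k$ and $w$, set
$$\hat\ell_t(k,w)=\min\Big\{\frac{P_k(\tau_t)}{B_{q_t}(\tau_t)}-1,\ M\Big\}\,\big(1-\langle w,\mathbf G_t\rangle\big).$$

For $\mathsf{Err}(T)$, choose $t\le T$ uniformly and route the test episode by $q_t(\cdot|w_{T+1})$. Appendix A.1 specifies $M$ and two adjustments for extreme parameter ranges.

The main step of the analysis converts the overlap of occupancies into a fractional moment of the trajectory likelihood ratio. Let $\mathbb E_q$ denote expectation under $k\sim q$ and $\tau\sim P_k$.

**Lemma 4.** *In each case of Theorem 1, every full-support $q$ satisfies*

$$\mathbb E_q\big[(P_k(\tau)/B_q(\tau))^{1/L}\big]\le(1+\Gamma)^{H/L}.$$

The lemma holds for every $q$, although $\Gamma$ refers only to the uniform mixture. This allows the algorithm to stop playing poor policies without any assumption on its exploration schedule.

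## 4 Related Work

**Policy learning without value classes.** Combination locks hidden by a random state decoder appear in Sekhari et al. [3], Krishnamurthy, Li and Sekhari [4], and Li [5]. We take this device from them. The closest lower bounds are in [4, 5]. They show that $2^{\Omega(H)}$ samples can be necessary at constant accuracy and constant coverage. They allow simulator or reset access, which we do not, and they concern deterministic learners that output a member of the class. Jajoo [6] uses actions that erase hidden information while keeping coverage bounded, for off-policy evaluation under partial observability.

Exponential dependence on the horizon under coverage is therefore known. Theorem 1 concerns overlap with the basis's own mixture, including $\Gamma\ll1$, and it determines the joint dependence on $H$, $\Gamma$, $K$ and $T$. Jia et al. [7] and Li et al. [8] study spanning capacity, a different parameter that maximizes coverability over all dynamics. For binary actions, [8] determines the logarithm of the sample complexity up to constants.

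**Importance-weighted policy selection.** Algorithm 1 is a variant of EXP4 [9], and it shares data across preferences as in cross-learning [10]. Papini et al. [11] use truncated importance weights under an assumed Rényi bound between trajectory laws. Eldowa et al. [12] analyze EXP4 with shifted losses in terms of a $\chi^2$-capacity, refining a bound of McMahan and Streeter [13]. Lemmas 4–6 derive trajectory-level bounds of these kinds from $\Gamma$ alone. The last step of our lower bound is the standard bandit change-of-measure argument [9].

## 5 Conclusion

For a known basis and independent preferences from a known distribution, we have determined the worst-case cost of routing within a factor $O(\sqrt{\log K})$. Without a value class, small conflict gives a much weaker guarantee than $\sqrt{(1+\Gamma)T}$.

The hard instances have large state spaces, so they do not contradict tabular guarantees or (1). In the randomized cases, the hard bases contain repeated and suboptimal policies. The definition of $\Gamma$ permits such padding, and the deterministic lower bound does not use it. We do not address adversarial preferences in the upper bound, or value classes that are realizable but not complete.

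## Appendix A: Complete Proofs

Appendix A.1 proves the upper bound in Theorem 1, Appendix A.2 proves the lower bound, and Appendix A.3 proves the corollaries.

### A.1 Proof of the upper bound

**Notation.** Write $p=p_L$ and $P_k(\tau)=D(\tau)\prod_h\pi_{k,h}(a_h|s_h)$, where $D$ collects the initial and transition probabilities. State marginals are written $d_h^k(s)$ and $\bar d_h(s)$. Let $\bar\pi_h(a|s)=\bar d_h(s,a)/\bar d_h(s)$, and let $Q$ be the trajectory law of $\bar\pi$. The learner does not need to know $Q$. Auxiliary policies are arbitrary at states where $\bar d_h(s)=0$, and terms $0/0$ are omitted from sums. Put

$$
\psi_M(x)=\min\{(x-1)^2/M,\ |x-1|\},\qquad
\Phi_M(q,B)=\sum_kq_k\,\mathbb E_B\,\psi_M(P_k/B).
$$

**Proof structure.** Lemma 4 yields two bounds on $\Phi_M$, in Lemmas 5 and 6. Lemma 7 bounds the regret in terms of $\Phi_M$. Lemma 8 covers the range where no learning is needed.

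**Proof of Lemma 4.** Set $c_k=1$ in cases (D) and (C), so that $B_q=\sum_kq_kc_kP_k$ in all cases. Let $\mu$ be a nonnegative measure that dominates every $P_k$, with total mass $|\mu|$. Then

$$
\frac{P_k}{B_q}=\frac{P_k}{c_k\mu}\cdot\frac{c_k\mu}{B_q},\qquad
\mathbb E_q\frac{c_k\mu}{B_q}=\sum_\tau\mu\,\frac{\sum_kq_kc_kP_k}{B_q}\le|\mu| .
$$

We choose $\mu$ so that $P_k/B_q$ is a product of $L$ nonnegative factors whose means multiply to at most $(1+\Gamma)^H$. Hölder's inequality with $L$ equal exponents then proves the lemma.

*Case (C).* Let $\omega_h=d_h^k(s_h,a_h)/\bar d_h(s_h,a_h)$ and $\lambda_h=\bar d_h(s_h)/d_h^k(s_h)$. Under $P_k$ we have $\mathbb E\omega_h\le1+\Gamma$, $\mathbb E\lambda_h\le1$ and $\lambda_1=1$. Also,

$$
\frac{P_k}{Q}=\omega_1\prod_{h=2}^H\omega_h\lambda_h. \tag{2}
$$

Taking $\mu=Q$ gives $2H$ factors, as required.

*Case (F).* Take $\mu=\zeta(s_1)Q$. Then $|\mu|=\mathbb E_q\omega_1\le1+\Gamma$ and $P_k/(c_k\mu)=\prod_{h\ge2}\omega_h\lambda_h$. This gives $2H-1$ factors.

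*Case (D).* Let $f_h(s,a)$ be the fraction of basis policies that play $a$ at $(h,s)$. Cauchy–Schwarz gives $\bar d_h(s,a)^2\le f_h(s,a)K_0^{-1}\sum_kd_h^k(s,a)^2$. Hence

$$
\sum_{s,a}\frac{\bar d_h(s,a)}{f_h(s,a)}\le\frac1{K_0}\sum_k\sum_{s,a}\frac{d_h^k(s,a)^2}{\bar d_h(s,a)}\le1+\Gamma. \tag{3}
$$

Let $Z_h(s)=\sum_a\sqrt{\bar d_h(s,a)}$ and $\sigma_h(a|s)=\sqrt{\bar d_h(s,a)}/Z_h(s)$. Since $\sum_af_h(s,a)=1$, Cauchy–Schwarz and (3) give $\sum_sZ_h(s)^2\le1+\Gamma$. Writing $a_s$ for the action of $\pi_k$ at $(h,s)$, a further application gives

$$
\mathbb E_{P_k}\frac1{\sigma_h(a_h|s_h)}=\sum_s\frac{d_h^k(s,a_s)}{\sqrt{\bar d_h(s,a_s)}}\,Z_h(s)\le1+\Gamma .
$$

Take $\mu=D\cdot\mathbf 1\{f_1(s_1,a_1)>0\}\prod_{h\ge2}\sigma_h(a_h|s_h)$. Since $\bar d_1=\rho f_1$, its mass is the left side of (3) at $h=1$. Finally, $P_k/\mu=\prod_{h\ge2}1/\sigma_h$ under $P_k$. This gives $H$ factors, each with mean at most $1+\Gamma$. ∎

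**Lemma 5.** *For every $M\ge2$ and full-support $q$, we have $\Phi_M(q,B_q)\le2p(M)$.*

*Proof.* The bound $\Phi_M\le2$ follows from $\psi_M(x)\le|x-1|$. For the other bound, let $\alpha=1/L$ and $F(x)=x^{1+\alpha}-1-(1+\alpha)(x-1)$.

Since $F''$ is nonincreasing, so is $F(x)/(x-1)^2$. By convexity, $F(x)/(x-1)$ is nondecreasing for $x>1$. Thus $F/\psi_M$ is smallest at $x=M+1$. Let $y=(M+1)^\alpha-1\ge\alpha\ln(M+1)$. Using $\ln(1+M)\ge2M/(2+M)$,

$$
\frac{F(M+1)}{M}=y\Big(1+\frac1M\Big)-\alpha\ge y\Big(1+\frac1M-\frac1{\ln(1+M)}\Big)\ge\frac y2 .
$$

So $\psi_M\le2F/(M^\alpha-1)$. Lemma 4 gives $\sum_kq_k\mathbb E_{B_q}F(P_k/B_q)\le(1+\Gamma)^{H/L}-1$, which completes the proof. ∎

For large $T$ we also need a second-moment bound. In cases (D) and (C), let $B_q'=P_q$. In case (F), let $q'$ be the average of $q$ and the uniform distribution, and let $B_q'=(B_{q'}+P_{q'})/2$. Algorithm 1 can use $B'$ in place of $B$.

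**Lemma 6.** *For every full-support $q$, we have $S(q):=\sum_kq_k\,\chi^2(P_k\|B_q')\le16Kp(K)$.*

*Proof. Case (D).* Here $P_k(\tau)\in\{0,D(\tau)\}$, so $S(q)=\sum_\tau\max_kP_k(\tau)-1$ does not depend on $q$. For uniform $q$ we have $P_k/P_q\le K$. Hence $S(q)=K\Phi_K(q,P_q)\le2Kp(K)$.

*Case (F).* Write $B=B_{q'}$ and $B'=B_q'$. At each trajectory, $B'$ lies between $B$ and the $q'$-mean of the $P_k$. Therefore

$$\sum_kq_k(P_k-B')^2\le2\sum_kq_k'(P_k-B')^2\le2\sum_kq_k'(P_k-B)^2 .$$

Since $B'\ge B/2$ and $B'\ge P_k/(4K)$,

$$\frac{(P_k-B)^2}{B'}\le\min\Big\{\frac{2(P_k-B)^2}{B},\ 4K|P_k-B|\Big\}\le4KB\,\psi_K(P_k/B).$$

Summing gives $S(q)\le8K\Phi_K(q',B)\le16Kp(K)$.

*Case (C).* The pairs $(k,\tau)$ with $P_k\le(K+1)P_q$ contribute at most $K\Phi_K(q,P_q)\le2Kp(K)$.

Let $E=\{\max_kP_k>(K+1)P_q\}$, and partition it into sets $E_k$ according to a maximizing index. For $K_0<k\le K$, put $E_k=\emptyset$ and $P_k=P_1$. Let $b=K^{-1}\sum_{k\le K}P_k(E_k)\le1$. The remaining pairs contribute at most $\sum_{\tau\in E}\max_kP_k(\tau)=Kb$, and $P_q(E)\le b$. It suffices to show $b\le8p(K)$.

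Let $s=\sqrt{1+\Gamma}$. By (2) and Hölder's inequality, $\mathbb E_Q(P_k/Q)^{L/(L-1)}\le s^{L/(L-1)}$. Thus $\mathbb E_{P_k}g\le s(\mathbb E_Qg^L)^{1/L}$ for every $g\ge0$, and the same holds for $P_q$. Choose

$$g_0=\big(1-\tfrac12\mathbf 1_E\big)^{1/L},\qquad g_k=\big(1+\tfrac K2\mathbf 1_{E_k}\big)^{1/L}.$$

Since $g_0^L+K^{-1}\sum_kg_k^L=2$, concavity gives $\mathbb E_{P_q}g_0+K^{-1}\sum_k\mathbb E_{P_k}g_k\le2s$. With $y=(1+K/2)^{1/L}-1$, this implies

$$b\,\big[y-(1-2^{-1/L})\big]\le2(s-1).$$

As $K\ge6$, we have $y\ge4^{1/L}-1\ge2(2^{1/L}-1)\ge2(1-2^{-1/L})$. Hence $b\le4(s-1)/y$. As $L\ge2$, we also have $K^{1/L}-1\le2^{1/L}y+(2^{1/L}-1)\le2y$. Together with $b\le1$, these bounds give $b\le8p(K)$. ∎

**Lemma 7.** *Let $B_t$ be the law used by Algorithm 1 in episode $t$, either $B_{q_t}$ or $B_{q_t}'$. Its error, and in cases (D) and (C) its regret per episode, are at most*

$$\frac{M\ln K}{T}+\frac1T\sum_{t=1}^T\mathbb E\,\Phi_M(q_t,B_t).$$

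*Proof.* Fix $w$ and an optimal basis index $k^\star$. We have $|\hat\ell_t|\le M$. The exponential-weights potential argument, with $e^{-x}\le1-x+x^2$ for $x\ge-1$, gives

$$
\sum_t\Big(\sum_kq_t(k|w)\hat\ell_t(k,w)-\hat\ell_t(k^\star,w)\Big)\le M\ln K+\frac1M\sum_{t,k}q_t(k|w)\hat\ell_t(k,w)^2 .
$$

Let $W_k=P_k(\tau_t)/B_t(\tau_t)$, and let $\mathbb E_t$ condition on the earlier episodes. Without clipping, the estimate would have conditional mean $\mathcal J(B_t;w)-\mathcal J(\pi_k;w)$. Thus

$$
\mathbb E_t\hat\ell_t(k,w)\le\mathcal J(B_t;w)-\mathcal J(\pi_k;w)\le\mathbb E_t\hat\ell_t(k,w)+\mathbb E_t(W_k-1-M)_+ .
$$

Apply the left inequality to $k^\star$ and the right one to $k\sim q_t(\cdot|w)$. Since $\min\{x-1,M\}^2/M+(x-1-M)_+=\psi_M(x)$ for $x\ge0$,

$$
\mathbb E\sum_t\Big(\mathcal J^\star(w)-\sum_kq_t(k|w)\mathcal J(\pi_k;w)\Big)\le M\ln K+\mathbb E\sum_{t,k}q_t(k|w)\,\mathbb E_t\psi_M(W_k).
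$$

Integrate over $w\sim\mathcal P$ and divide by $T$. Each preference is independent of the past, so the left side becomes the quantity in the lemma. ∎

**Lemma 8.** *For every $w$, every basis policy is within $2H\Gamma$ of optimal.*

*Proof.* Let $\pi_j$ be optimal for $w$, and let $U_h=\{(s,a):d_h^j(s,a)=0\}$. Then $\bar d_h(U_h)\le\chi^2(d_h^j\|\bar d_h)\le\Gamma$. By Cauchy–Schwarz, $d_h^k(U_h)\le\bar d_h(U_h)+\sqrt{\Gamma\,\bar d_h(U_h)}\le2\Gamma$.

The suboptimality of $\pi_k$ equals $\sum_h\mathbb E_{d_h^k}[V_h^\star-Q_h^\star]$, where $V^\star$ and $Q^\star$ are the optimal value functions for $w$. The integrand lies in $[0,1]$. It vanishes outside $U_h$ because $\pi_j$ is optimal. ∎

**Proof of the upper bound.** Let $n=T/\ln K$. There are three ranges.

- Suppose $p(2)\le2/n$. Then $\mathcal R_L(n)\ge p(2)$. Since $2^{1/L}-1\le1/L$, we have $p(2)\ge\min\{1,H\ln(1+\Gamma)\}\ge(\ln2)\min\{1,H\Gamma\}$. By Lemma 8, always playing $\pi_1$ loses at most $3p(2)$ per episode.
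- Suppose $p(2)>2/n$ and $p(K)\le K/n$. By continuity, some $M\in[2,K]$ has $p(M)=M/n$. Lemmas 5 and 7 give the bound $3p(M)\le3\mathcal R_L(n)$.
- Suppose $p(K)>K/n$. Use $B'$ and $M=\sqrt{nKp(K)}\ge K$. Since $\Phi_M(q,B_q')\le S(q)/M$, Lemmas 6 and 7 give the bound $17\sqrt{Kp(K)/n}\le17\mathcal R_L(n)$.

Finally, $\mathcal R_L(T/\ln K)\le\sqrt{\ln K}\,\mathcal R_L(T)$ by the definition of $\mathcal R_L$. ∎

### A.2 Proof of the lower bound

We build a lock of length $\ell\le H$, bound its conflict, and reduce it to a bandit. We then choose its parameters. The preferences lie in the simplex and all reward coordinates are equal, so we describe a single scalar reward.

**Hard instances.** Fix integers $1\le r\le R$, $A_1\ge2$ and $A_2,\dots,A_\ell\ge1$. Fix $\xi>0$ with $b:=R\xi\le1$, a gap $0<\Delta\le1/8$, and a large integer $X$. The possible keys are

$$\theta=(i,y)\in\Theta=[r]\times\prod_{h=1}^\ell[A_h],\qquad N=|\Theta|.$$

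The initial state is one of $R$ *gates*, each with probability $\xi$. Otherwise it is an absorbing state $\bot$, which has one action and zero reward. At a gate, the learner can *exit* to $\bot$ with reward $1/2+3\Delta/4$, or *enter* with an action in $[A_1]$.

Each step $2\le h\le\ell$ has $4X$ *lock states* with action set $[A_h]$. A hidden partition labels $X$ of them $+1$, another $X$ of them $-1$, and the remaining $2X$ of them $0$. Each transition first draws a label and then a uniform state with that label. Let $\nu$ give probabilities $(\frac14,\frac14,\frac12)$ to $(+1,-1,0)$. For the key $(i,y)$, the labels $z_h$ evolve as follows.

- Entering gate $i$ with action $y_1$ gives $z_2=+1$. Every other entry gives $z_2\sim\nu$.
- At step $h\ge2$, action $y_h$ gives $z_{h+1}=z_h$. Every other action multiplies $z_h$ by an independent uniform sign.
- The only reward after entry is paid at step $\ell$. It is Bernoulli with mean $1/2+\Delta z_{\ell+1}$.

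In the *null instance* $\theta=0$, every entry gives $z_2\sim\nu$, and every later action randomizes the sign.

Let $\pi_{(i,y)}$ play the word $y$ from gate $i$ and exit at all other gates. After any entry other than gate $i$ with action $y_1$, the label is permanently $0$ with probability $1/2$. Such an entry earns at most $1/2+\Delta/2$, even for a policy that knows the partition, so exiting is better. Hence $\pi_\theta$ is optimal among all policies in instance $\theta$, and always exiting is optimal in the null instance.

**The basis.** In case (D), take $R=r=1$ and use the $N$ policies $\pi_\theta$. In cases (F) and (C), add $N$ copies of the policy that always exits and $N$ copies of the policy that always enters and plays uniformly. In case (F), take $r=1$. The basis does not depend on the key or the partition.

**Lemma 9.** *In case (D), the conflict coefficient and $C_{\rm cov}-1$ are both at most $8\xi\max_hA_h$. In cases (F) and (C), every basis policy satisfies*

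$$\chi^2(d_1^k\|\bar d_1)\le4b+3\xi A_1,\qquad \chi^2(d_h^k\|\bar d_h)\le7b+24\xi A_h/R\quad(h\ge2).$$

*Proof.* A label drawn from $\nu$ gives a uniform lock state, and every action preserves $\nu$. A uniform first action draws the label from $\nu$ with probability at least $1/2$. So a policy that enters with probability $b$ and plays uniformly gives mass at least $b/(8XA_h)$ to each lock state-action pair. A policy that enters with probability at most $\xi$ gives each such pair mass at most $\xi/X$.

*Case (D).* The basis mixture plays uniformly, and $b=\xi$. Thus $d_h^k/\bar d_h\le8A_h$ away from $\bot$. All basis policies give $\bot$ the mass $1-\xi$, so $\chi^2\le8\xi A_h$. Also, $\sum_{s,a}\sup_\pi d_h^\pi(s,a)\le1+4\xi A_h$.

*Cases (F) and (C).* A set $U$ contributes at most $\sum_U(d_h^k)^2/\bar d_h+\bar d_h(U)$ to the divergence. We apply this to the gates and to the lock states, where $\bar d_h(U)\le b$. Each of the two added policies has weight $1/3$, so its ratio $d_h^k/\bar d_h$ is at most $3$.

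At step 1, all policies give $\bot$ the same mass. For $\pi_\theta$, the ratio is at most $3$ on exits and at most $3A_1$ on its entry action. This proves the first bound.

At step $h\ge2$, the ratio of $\pi_\theta$ on lock states is at most $24A_h/R$. Lock states therefore contribute at most $4b+24\xi A_h/R$ for every basis policy. The state $\bot$ contributes at most $3b^2\le3b$, since $\bar d_h(\bot)\ge1/3$. ∎

**Lemma 10.** *Let $\Delta=\frac18\min\{1,\sqrt{N/(\xi T)}\}$. In each case, every learner has worst-case error, or regret per episode, at least*

$$\tfrac1{128}\min\{\xi,\sqrt{N\xi/T}\}-o(1)\qquad\text{as }X\to\infty,$$

*according to the criterion for that case in Theorem 1.*

*Proof.* We first remove the states. Draw the partitions by renaming the lock states of each step with independent uniform permutations, and reveal each name when its state is first visited. A new state receives a uniform unused name, whatever its label. The probability that some lock state is visited twice in $T+1$ episodes is at most $\ell(T+1)^2/X$.

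Outside this event, the interaction can be coupled with an ideal process in which the learner always sees uniform unused names, independent of the labels. The optimal value does not depend on the partition. It therefore suffices to prove the bound, without the $o(1)$ term, for the ideal process.

In the ideal process, entering gate $i$ and playing the word $y$ yields a Bernoulli reward with mean $1/2+\Delta\mathbf 1\{(i,y)=\theta\}$. Indeed, after any mistake the label has a symmetric law, and it keeps one. This also holds for a word chosen adaptively, because the names carry no information about the labels.

Let $n_\theta$ count the plays of $\theta\in\Theta$ in the first $T$ episodes. Write $\mathbb E_0$ and $\mathbb E_\theta$ for expectations in the ideal processes. Suppose first that

$$\sum_{\theta\in\Theta}\mathbb E_0n_\theta\le\xi T. \tag{4}$$

The divergence from Bernoulli$(1/2)$ to Bernoulli$(1/2+\Delta)$ is $-\frac12\ln(1-4\Delta^2)\le4\Delta^2$. By the chain rule and Pinsker's inequality, the laws of the first $T$ episodes under $0$ and $\theta$ are within total variation $\Delta\sqrt{2\mathbb E_0n_\theta}$.

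Fix $t\le T+1$. For $\theta=(i,y)$, let $Y_\theta$ be the probability, given the earlier episodes, that the learner plays $y$ in episode $t$ if gate $i$ appears. This is the same function of the history in all ideal processes. There are at least two words per gate, so $N^{-1}\sum_\theta Y_\theta\le1/2$. By (4) and Jensen's inequality,

$$\frac1N\sum_\theta\mathbb E_\theta Y_\theta\le\frac12+\Delta\sqrt{2\xi T/N}\le\frac34 .$$

At the key's gate, every choice other than the key loses at least $\Delta/4$. At the other gates, no choice beats exiting. So the loss in episode $t$, averaged over $\theta$, is at least

$$\xi\Delta/16=\tfrac1{128}\min\{\xi,\sqrt{N\xi/T}\}.$$

This proves the claim for both criteria whenever (4) holds.

In cases (D) and (F), (4) always holds because $r=1$. In case (C), the null instance is admissible, since the basis contains the policy that always exits. If (4) fails there, the regret in the null instance exceeds $\frac34\Delta\xi T$, which is larger than required. ∎

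**Lemma 11.** *Let $N\ge2$ be a power of two, let $\gamma>0$, and let $\kappa=\min\{1,\gamma\}$. Let $L'$ be $\ell$, $2\ell-1$ or $2\ell$ in cases (D), (F) or (C), respectively. Put*

$$g=(\gamma^\ell\kappa^{L'-\ell})^{1/L'},\qquad \bar\xi=\min\{1,\ gN^{-1/L'}\}.$$

*Then there are parameters with $|\Theta|=N$, $\xi=\bar\xi/45$, and conflict at most $\gamma$. In case (D), they also give $C_{\rm cov}\le1+\gamma$.*

*Proof.* We have $\bar\xi\le\kappa$. So $u=\gamma/\bar\xi$ and $v=\kappa/\bar\xi$ are at least $1$, and $u^\ell v^{L'-\ell}\ge N$. Assign target sizes as follows.

- The target for $A_1$ is $u$.
- For $h\ge2$, the target for $A_h$ is $u$ in case (D) and $uv$ otherwise.
- In case (C), the target for $r$ is $v$. In the other cases, $r=1$.

The targets multiply to $u^\ell v^{L'-\ell}$. Replace each target $a$ by the power of two in $(a,2a]$. Then halve factors larger than $1$, treating $A_1$ last, until the product is $N$. This leaves $A_1\ge2$.

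In case (D), Lemma 9 gives the bound $16\xi u\le\gamma$. In the other cases, take $R=\lceil2v\rceil$. Then $r\le R\le3v$ and $b\le\kappa/15$. The two bounds in Lemma 9 are at most $4\gamma/15+6\gamma/45$ and $7\gamma/15+24\gamma/45$. Both are at most $\gamma$. ∎

**Proof of the lower bound.** Fix $M\in[2,K]$. Let $N=2^j$ be the largest power of two not exceeding $\max\{2,M/3\}$. Then $M/6\le N\le M$ and $3N\le K$. We construct horizon-$H$ instances with conflict at most $\Gamma$ and $\bar\xi\ge p_L(M)/6$.

*Suppose $j\ge H$.* Apply Lemma 11 with $\ell=H$ and $\gamma=\Gamma$. Since $H/L\le1$,

$$(1+\Gamma)^{H/L}-1\le\min\{\Gamma,\Gamma^{H/L}\}=g .$$

Since $N^{1/L}\ge\sqrt2$, we have $M^{1/L}-1\ge N^{1/L}/4$. Hence $p_L(M)\le4\bar\xi$.

*Suppose $j<H$.* Let $J=\lfloor H/j\rfloor$, and apply Lemma 11 with $\ell=j$ and $\gamma=J\Gamma$. Mark $J$ disjoint time blocks of length $j$. The initial state selects a block uniformly, and all later states record this choice. The lock is run during the selected block. At all other times, the process waits in a state with one action and zero reward.

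At each step, only one block's branch can have policy-dependent occupancies, and that branch has mass $1/J$. The conflict is therefore at most $\gamma/J=\Gamma$. In case (D), the same reasoning gives $C_{\rm cov}\le1+\Gamma$. All blocks use the same key and partition. The block index is then independent noise, so Lemma 10 still applies.

Here $N^{1/L'}\le2$ and $g\ge\kappa$, so $\bar\xi\ge\kappa/2\ge\frac14\min\{1,H\Gamma/j\}$. On the other hand, $(1+\Gamma)^{H/L}-1\le H\Gamma/L$ and $M^{1/L}-1\ge(j\ln2)/L$. Thus $p_L(M)\le\min\{1,H\Gamma/(j\ln2)\}\le6\bar\xi$.

In both ranges, $\xi\ge p_L(M)/270$ and $N\ge M/6$. Letting $X\to\infty$ in Lemma 10 gives

$$V\gtrsim\min\Big\{p_L(M),\sqrt{Mp_L(M)/T}\Big\}.$$

Maximizing over $M$ completes the proof of Theorem 1. ∎

**Remark (Minimal bases).** In case (D), every basis policy can be made indispensable. Call the reward above objective $0$. For each word $y$, add an objective that pays $1/\ell$ whenever $y_h$ is played at stage $h$ of the lock, counting the entry action as stage 1. Let $\Omega$ consist of the coordinate vectors, and let $\mathcal P$ have full support with mass $1/2$ on objective $0$.

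The occupancy of $\pi_{(1,y)}$ is the unique optimum of its objective, so every valid basis must contain it. The new rewards are determined by the observed trajectory and reveal nothing about the key or the partition. The lower bound therefore persists, with a loss of a factor of two.

### A.3 Proofs of the explicit rates

**Proof of Corollary 2.** Let $\tilde p(M)=\min\{1,(\Lambda/M)^{1/L}\}$. Since $\Lambda^{1/L}\ge\sqrt2$, we have $\tilde p/4\le p_L\le\tilde p$.

The function $\tilde p(M)$ is nonincreasing, and $\sqrt{M\tilde p(M)/T}$ is nondecreasing. The supremum of their minimum over all $M\ge2$ is $\min\{1,(\Lambda/T)^{1/(L+1)}\}$. It is attained at $M=\Lambda$ if $T\le\Lambda$, and at $M=T(\Lambda/T)^{1/(L+1)}\le T$ if $T\ge\Lambda$.

By monotonicity, restricting to $M\le K$ replaces this value by its minimum with $\sqrt{K\tilde p(K)/T}$. This gives the stated formula. The restriction has no effect when $\Lambda\le T\le K$. ∎

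**Proof of Corollary 3.** In part 1, $(1+\Gamma)^H\ge K$, so $p_L(K)=1$. Take $M=K$ in the definition of $\mathcal R_L$.

In part 2, $(1+1/H)^{H/L}-1\asymp1/L$, and $M^{1/L}-1\asymp(\ln M)/L$ for $2\le M\le e^H$. Hence $p_L(M)\asymp1/\ln M$. Taking $M=T$ gives the lower bound. Splitting the maximum at $M=\sqrt T$ gives

$$\mathcal R_L(T/\ln T)\lesssim\frac1{\ln T}+\frac{\sqrt{\ln T}}{T^{1/4}}\lesssim\frac1{\ln T},$$

which gives the upper bound. ∎
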